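# Self-Creating Random Walks under Pac-Man Attacks: Short Proofs and a Corrected Boundedness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Create-If-Late (CIL) algorithm replaces random walks (RWs) that a malicious "Pac-Man" node destroys. Its main stability theorem, due to Chen, Parag, Bhagat, and El Rouayheb, asserts that the number of active RWs is almost surely bounded. We show that this theorem is false as stated, so it admits no proof at full strength. Under its own hypotheses, the population is almost surely unbounded whenever the creation probability is positive and the graph has at least four nodes. We identify exactly the cases in which the assertion holds, and we prove a sharp replacement. The population has (i) a Gaussian upper tail, uniformly in time, (ii) a bounded mean and an almost surely bounded time average, and (iii) a running maximum of order $\sqrt{\log t}$ outside the bounded cases. All upper bounds follow from one comparison with a sum of independent indicators, without a drift inequality, Lyapunov function, or supermartingale. A three-node example shows that the limit asserted in the accompanying convergence theorem also needs correction.

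## I. Introduction

In RW-based learning, a model travels through a network and is updated by the nodes it visits. One node that silently discards its visitors can therefore stop the computation. Chen, Parag, Bhagat, and El Rouayheb [1] address this attack with the CIL algorithm, in which a node that has waited too long for a visit launches a new RW.

Such a rule should not flood the network. With $Z_t$ denoting the number of active RWs, [1, Theorem 1] asserts that

$$
\limsup_{t\to\infty} Z_t<\infty\quad\text{almost surely}\tag{1}
$$

for every admissible graph and choice of parameters.

The obstruction to (1) is that a node cannot tell whether the RWs have died or are merely elsewhere. If they all survive and avoid one node for a long time, that node keeps adding to the population. This is unlikely in any given period, but it is certain to happen eventually.

The population is nevertheless stable, for an equally elementary reason. Each node creates at most one RW per slot, so a large population must contain many old RWs, and old RWs are rare. Our proofs consist of these two observations.

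### A. Contributions

(i) **Exact scope of almost sure boundedness.** We give a necessary and sufficient condition for (1). With a positive creation probability, it holds only on certain networks with two or three nodes (Theorem 1).

(ii) **A corrected theorem with a short proof.** For all graphs and parameters allowed in [1], we bound the tail, mean, time average, and running maximum of the population (Theorem 2). The growth order is sharp (Corollary 1). The bound on the expected population in [1, Theorem 2] follows at full strength in one line (Corollary 2).

(iii) **A counterexample to the stated learning limit.** The limit identified in [1, Theorem 3] is incorrect in general (Proposition 1). We do not determine the correct limit.

**Notation:** We write $[N]\triangleq\{1,\dots,N\}$, and $\mathbf 1\{\cdot\}$ for an indicator. Logarithms are natural.

### B. Related Work

The closest works are [1] and [2]. The argument for (1) in [1] derives a multi-step drift inequality and then appeals to supermartingale convergence; Remark 3 locates the gap. We retain its observation that every RW is terminated within a bounded number of steps with probability bounded away from zero. The earlier paper [2] states (1) for a duplication algorithm, which can go permanently extinct and is not covered by our disproof. The later paper [3] combines creation with duplication and evaluates the result numerically. We know of no earlier correction of (1).

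Our tools are classical. The comparison process is a discrete-time infinite-server queue. On the complete graph it is an integer-valued autoregressive process with binomial thinning, a class whose stationary laws are studied by Aly and Bouzar [4]. Slowly growing maxima are familiar for stable queues; see Boucherie [5] for the $M/M/\infty$ queue. Our lower bound uses the standard principle that an event whose conditional probability stays bounded below must eventually occur; see Williams [6, §10.11]. The only limit theorems we invoke are the first Borel–Cantelli lemma and the strong law of large numbers.

## II. Problem Formulation

### A. Graph and Random Walks

We use the model of [1]. Let $\mathcal G$ be a connected undirected graph on $[N]$, with $N\ge2$. RWs move independently according to a stochastic matrix $P$. For $v\ne w$, we have $P_{vw}>0$ exactly when $v$ and $w$ are adjacent. Diagonal entries may be zero or positive, and a step from a node to itself counts as an arrival.

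### B. Threat Model: The Pac-Man Attack

Node $1$ terminates each arriving RW independently with probability $\zeta\in(0,1]$. The nodes in $\mathcal B\triangleq[N]\setminus\{1\}$ are benign. A surviving RW lies in the set

$$
\mathcal S\triangleq\begin{cases}[N],&\zeta<1,\\ \mathcal B,&\zeta=1.\end{cases}
$$

It moves from $v$ to $w$ and survives that move with probability

$$
K_{vw}\triangleq P_{vw}\bigl(1-\zeta\,\mathbf 1\{w=1\}\bigr).
$$

At time $0$ there are $z_0\ge1$ RWs at fixed nodes of $\mathcal S$.

## III. The Create-If-Late Algorithm

### A. Create-If-Late Algorithm

Fix a creation probability $q\in[0,1]$. Each benign node $u$ has an integer threshold $A_u\ge1$, a timestamp $L^{(u)}$ that starts at $0$, and a cache that starts with the initial model. Slot $t\ge1$ has three stages.

1. Every active RW takes one step, and the Pac-Man acts on its arrivals.
2. Every benign node $u$ that receives a RW caches it and sets $L^{(u)}\leftarrow t$.
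3. Every benign node $u$ tosses an independent coin $\xi_{t,u}\sim\mathrm{Bernoulli}(q)$. If $\xi_{t,u}=1$ and $t-L^{(u)}>A_u$, it creates one RW at $u$ from its cache and sets $L^{(u)}\leftarrow t$.

Let $Z_t$ be the number of active RWs after slot $t$, with $Z_0=z_0$. Let $M_t\triangleq\max_{0\le s\le t}Z_s$.

*Remark 1 (Conventions).* Termination occurs on arrival, as in [1, Definition 2]. If a terminated RW is counted for one more slot, as the matrix in [1, Definition 3] suggests, the resulting count satisfies $Z_t\le Z_t'\le Z_{t-1}+N-1$. This affects neither (1) nor the growth order. If nodes may create only after their first visit, our upper bounds are unchanged, and the disproof applies whenever an initial RW starts at the node $u$ used in Appendix A.

### B. Main Results

*a) Failure of pathwise boundedness.* If $q>0$ and $N\ge4$, the event in (1) has probability zero (Theorem 1).

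*b) Stability.* For all parameters, $Z_t$ is bounded in probability, in mean, and almost surely in time average. Moreover, $M_t=O(\sqrt{\log t})$ almost surely (Theorem 2).

## IV. Preliminaries: Notations, Definitions, and Assumptions

**Assumption 1.** The subgraph induced by $\mathcal B$ is connected.

This is part of the robust connectivity assumed in [1]. It implies that $\mathcal S$ induces a connected subgraph, and we need it only for Theorem 1. Our results hold with or without the aperiodicity also assumed in [1].

**Definition 1 (Avoidable node).** A benign node $u$ is *avoidable* if

$$
\delta_u\triangleq\min_{v\in\mathcal S}\ \sum_{w\in\mathcal S\setminus\{u\}}K_{vw}>0.
$$

That is, from any position, a RW can survive its next step without landing on $u$.

**Definition 2 (Lifetime).** The lifetime $T$ of a RW is its number of steps, including the step on which it is terminated. We write $\Pr_v$ and $\mathbb E_v$ for a RW started at $v$, and set $H\triangleq\sum_{u\in\mathcal B}\mathbb E_u[T]$.

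Since $\mathcal G$ is connected, $p\triangleq\min_v\Pr_v(T\le N)$ is positive. The Markov property gives $\Pr_v(T>a)\le(1-p)^{\lfloor a/N\rfloor}$. Summing this geometric bound yields constants $C,\gamma\in(0,\infty)$, depending only on $P$ and $\zeta$, such that

$$
\sum_{u\in\mathcal B}\ \sum_{a\ge m}\Pr_u(T>a)\le Ce^{-\gamma m},\qquad m=0,1,2,\dots\tag{2}
$$

The case $m=0$ shows that $H\le C<\infty$.

## V. Population Boundedness with Pac-Man

We first decide when (1) holds. If $q=0$, it holds trivially because no RW is ever created.

**Theorem 1.** *Let $q>0$, and let $z_0\ge1$, $A_u\ge1$, and $\zeta\in(0,1]$ be arbitrary.*

*(i) If some benign node is avoidable, then $\limsup_{t\to\infty}Z_t=\infty$ almost surely. Moreover, for a constant $c>0$,*

$$
\liminf_{t\to\infty}\frac{M_t}{\sqrt{\log t}}\ge c\quad\text{almost surely.}
$$

*(ii) An avoidable node exists whenever $|\mathcal S|\ge3$, and in particular whenever $N\ge4$.*

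*(iii) If no benign node is avoidable, then $Z_t\le\max\{z_0,2\}$ for all $t$, almost surely.*

*Proof.* (Roadmap) While there are fewer than $k$ RWs, the chance that they all survive a step and avoid $u$ is at least $\delta_u^k$. A run of $(A_u+1)k$ such steps lets $u$ create $k$ RWs. The full proof is in Appendix A. ∎

*Remark 2.* On the complete graph with $P_{vw}=1/N$ and $N\ge3$, every benign node has $\delta_u=1-(1+\zeta)/N>0$. Thus (1) fails in the basic example of [1].

*Remark 3 (The gap in the earlier argument).* In [1, Appendix A], supermartingale convergence is applied to $V(Z_t)$ along arithmetic progressions of times. There, $V(Z)$ equals $Z$ if the *unconditional* mean $\mathbb E[Z]$ exceeds a constant $B$, and equals $B$ otherwise. The drift inequality in that appendix gives $\limsup_t\mathbb E[Z_t]<B$. Hence $V(Z_t)$ is eventually the constant $B$, and its convergence does not bound $Z_t$. Reading $V(Z)$ as $\max\{Z,B\}$ does not repair the proof, because a conditional mean below $B$ does not prevent the next value from exceeding $B$.

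The next theorem replaces (1) on every connected graph.

**Theorem 2.** *For all $z_0\ge1$, $A_u\ge1$, $q\in[0,1]$, and $\zeta\in(0,1]$, the following hold.*

*(i) For all integers $t\ge0$ and $m\ge1$,*

$$
\Pr(Z_t\ge z_0+Nm)\le e^{C-\gamma m^2}.
$$

*(ii) Almost surely,*

$$
\limsup_{t\to\infty}\frac{M_t}{\sqrt{\log t}}\le\frac N{\sqrt\gamma}.
$$

*(iii) We have $\sup_t\mathbb E[Z_t]\le z_0+qH$ and, almost surely,*

$$
\liminf_{t\to\infty}Z_t\le\limsup_{t\to\infty}\frac1t\sum_{s=1}^tZ_s\le qH.
$$

*Proof.* (Roadmap) Ignore the timestamps and count a RW for every successful coin. This can only increase the population, and it turns the count into a sum of independent indicators. The full proof is in Appendix B. ∎

**Corollary 1 (Sharp growth).** *If $q>0$ and $N\ge4$, then $M_t=\Theta(\sqrt{\log t})$ almost surely.*

*Proof.* Combine Theorem 1(i), (ii) with Theorem 2(ii). ∎

**Corollary 2 (Expected population; cf. [1, Theorem 2]).** *On the complete graph with $P_{vw}=1/N$, for any thresholds,*

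$$
\sup_{t\ge0}\mathbb E[Z_t]\le\max\Bigl\{z_0,\ \frac{qN(N-1)}\zeta\Bigr\}.
$$

*Proof.* Here $\Pr_v(T>a)=r^a$ with $r=1-\zeta/N$. Taking expectations in inequality (4) of Appendix B gives

$$
\mathbb E[Z_t]\le r^tz_0+(1-r^t)\,\frac{qN(N-1)}\zeta,
$$

which is a convex combination of the two stated quantities. ∎

*Remark 4.* The proof of Theorem 2 never uses the timestamps, and it uses the attack only through (2). It therefore also covers several Pac-Man nodes with different termination probabilities.

## VI. Convergence of the Learning Algorithm

In RW-based stochastic gradient descent (RW-SGD), node $u$ holds a function $f_u$. The $k$-th update of a model, performed at node $v_k$, is

$$
x_k=x_{k-1}-\eta_k\nabla f_{v_k}(x_{k-1}).
$$

Updates are counted along a *chain* of RWs, in which each child inherits the model cached from its parent. As in [1, Appendix C], the creation is identified with the parent's cached visit, so the child resumes the path from that visit.

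For $\zeta=1$, let $Q$ be the restriction of $P$ to $\mathcal B$, and let $\nu$ be its leading left eigenvector, normalized to sum to one. According to [1, Theorem 3 and Proposition 1(1)], for smooth strongly convex $f_u$ and step sizes decreasing to zero, the iterates converge to the minimizer of $\sum_{u\in\mathcal B}\nu_uf_u$.

**Proposition 1.** *There is a three-node instance with $\zeta=1$ and $\eta_k=1/k$, satisfying the assumptions of [1], in which this minimizer is $4/7$ but every chain satisfies*

$$
x_k\le\frac12+\frac1{2k},\qquad k\ge1.
$$

*In particular, $x_k$ does not converge to the minimizer. This holds for all thresholds and creation probabilities.*

*Proof.* (Roadmap) A path cannot spend more than half of its time, in the long run, at a node without a self-loop. The vector $\nu$ can give such a node a larger weight. The full proof is in Appendix C. ∎

## VII. Conclusion

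Apart from degenerate cases, CIL does not keep the RW population almost surely bounded. It does keep the average communication load bounded, and the largest population up to time $t$ grows only like $\sqrt{\log t}$. These guarantees require no analysis of the dependence among creation decisions. Identifying the limit of RW-SGD under CIL on a general graph is left open.

## Appendix A. Proof of Theorem 1

*Proof of Part (i).* Let $u$ be avoidable, and put $b\triangleq A_u+1$ and $\varepsilon\triangleq q\delta_u$. Some benign node is adjacent to the Pac-Man, so $\delta_u<1$ and $0<\varepsilon<1$.

Call slot $s$ *good* if $\xi_{s,u}=1$ and all $Z_{s-1}$ active RWs survive their step without landing on $u$. In any $b$ consecutive good slots, node $u$ creates a RW. Indeed, if it creates none in the first $A_u$ of them, its waiting time exceeds $A_u$ in the last. No RW dies in a good slot, so $bk$ consecutive good slots end with at least $k$ active RWs.

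Fix an integer $k\ge1$. Call slot $s$ *favorable* if it is good or if $Z_{s-1}\ge k$. Given any history through slot $s-1$, slot $s$ is favorable with probability at least $q\delta_u^k\ge\varepsilon^k$. Hence, given the preceding history, a block of $bk$ slots is entirely favorable with probability at least $\varepsilon^{bk^2}$.

If such a block ends by time $t$, then $M_t\ge k$: either all its slots are good, or one of them begins with at least $k$ RWs. Conditioning successively on disjoint blocks gives

$$
\Pr(M_t<k)\le\bigl(1-\varepsilon^{bk^2}\bigr)^{\lfloor t/(bk)\rfloor}.\tag{3}
$$

Letting $t\to\infty$ shows that $\sup_tZ_t\ge k$ almost surely, for every $k$. Since each $Z_t$ is finite, $\limsup_tZ_t=\infty$ almost surely.

For the rate, set $c\triangleq(2b\log(1/\varepsilon))^{-1/2}$ and $k_t\triangleq\lfloor c\sqrt{\log t}\rfloor$. Then $\varepsilon^{bk_t^2}\ge t^{-1/2}$. For large $t$, inequality (3) gives

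$$
\Pr(M_t<k_t)\le\exp\bigl(-t^{-1/2}\lfloor t/(bk_t)\rfloor\bigr)\le\exp(-t^{1/3}).
$$

This is summable. By the Borel–Cantelli lemma, almost surely $M_t\ge k_t$ for all large $t$.

*Proof of Part (ii).* Take a spanning tree of the subgraph induced by $\mathcal S$. It has at least two leaves, so some leaf $u$ is benign. Removing $u$ leaves a tree with at least two nodes. Thus every $v\in\mathcal S$, including $u$, has a neighbor $w\in\mathcal S\setminus\{u\}$. For this neighbor $K_{vw}>0$, so $u$ is avoidable.

*Proof of Part (iii).* By Part (ii), $|\mathcal S|\le2$. We claim that if a node $u$ creates a RW in slot $t$, then no older RW survives that slot.

If $\mathcal S=\{u\}$, any survivor would have arrived at $u$ and prevented the creation. Suppose instead that $\mathcal S=\{u,v\}$. Since $K_{uv}>0$ and $u$ is not avoidable, $K_{vv}=0$. A survivor was therefore at $u$ at time $t-1$ or at time $t$. This gives $t-L^{(u)}\le1\le A_u$, which again prevents the creation.

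Consequently, $Z_t\le2$ in a slot with a creation, and $Z_t\le Z_{t-1}$ in every other slot. ∎

## Appendix B. Proof of Theorem 2

For every $s\ge1$ and $u\in\mathcal B$, sample in advance the coin $\xi_{s,u}$ and a RW trajectory from $u$, including its termination, with lifetime $T_{s,u}$. Sample the initial RWs as well, with lifetimes $T_1,\dots,T_{z_0}$. Take all these coins and trajectories to be independent.

If $u$ creates a RW in slot $s$, let that RW follow the trajectory indexed by $(s,u)$. This trajectory is independent of the history leading to the creation, so the resulting process has the CIL law. A creation requires $\xi_{s,u}=1$, and therefore

$$
Z_t\le\sum_{i=1}^{z_0}\mathbf 1\{T_i>t\}+\sum_{s=1}^t\sum_{u\in\mathcal B}\xi_{s,u}\mathbf 1\{T_{s,u}>t-s\}.\tag{4}
$$

For each $t$, the terms on the right are independent indicators.

*Proof of Part (i).* The initial RWs and the terms with $t-s<m$ contribute at most $z_0+(N-1)m$ to (4). Thus $Z_t\ge z_0+Nm$ forces at least $m$ of the remaining indicators to equal one. By (2), their means $p_1,p_2,\dots$ sum to at most $Ce^{-\gamma m}$. A union bound and independence give

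$$
\Pr(Z_t\ge z_0+Nm)\le\sum_{j_1<\dots<j_m}p_{j_1}\cdots p_{j_m}\le\frac{(Ce^{-\gamma m})^m}{m!}\le e^{C-\gamma m^2}.
$$

*Proof of Part (ii).* Fix $\beta>1$ and put $m_t\triangleq\lceil\sqrt{(\beta/\gamma)\log t}\,\rceil$ for $t\ge2$. By Part (i), $\Pr(Z_t\ge z_0+Nm_t)\le e^Ct^{-\beta}$, which is summable. Hence, almost surely, $Z_t<z_0+Nm_t$ for all large $t$. Since $m_t$ is nondecreasing and tends to infinity, the same bound eventually holds for $M_t$. Let $\beta\downarrow1$ along a sequence.

*Proof of Part (iii).* Taking expectations in (4) gives $\mathbb E[Z_t]\le z_0+qH$. Summing (4) over time gives

$$
\sum_{s=1}^tZ_s\le\sum_{i=1}^{z_0}T_i+\sum_{s=1}^t\Bigl(\sum_{u\in\mathcal B}\xi_{s,u}T_{s,u}\Bigr).
$$

The first sum on the right is almost surely finite. The terms in parentheses are independent and identically distributed with mean $qH$. Dividing by $t$ and applying the strong law of large numbers bounds the time average. Finally, the limit inferior of any sequence is at most the limit superior of its averages. ∎

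## Appendix C. Proof of Proposition 1

Take the path $1-2-3$ with $\zeta=1$ and

$$
P=\begin{bmatrix}0&1&0\\ 1/2&0&1/2\\ 0&20/21&1/21\end{bmatrix},
\qquad
Q=\begin{bmatrix}0&1/2\\ 20/21&1/21\end{bmatrix}.
$$

Here $P$ is the Metropolis–Hastings matrix for the target distribution $(20,40,21)/81$ with uniform neighbor proposals. The benign nodes are adjacent, and both $P$ and $Q$ are irreducible and aperiodic.

Direct multiplication gives $(4,3)Q=\frac57(4,3)$, and the other eigenvalue of $Q$ is $-\frac23$. Thus $(\nu_2,\nu_3)=(\frac47,\frac37)$.

Let $f_u(x)=\frac12(x-\mathbf 1\{u=2\})^2$ for $x\in\mathbb R$. Each function is $1$-strongly convex and $1$-smooth, and $\nu_2f_2+\nu_3f_3$ has minimizer $4/7$. With $\eta_k=1/k$, the update reads $kx_k=(k-1)x_{k-1}+\mathbf 1\{v_k=2\}$. Hence

$$
x_k=\frac1k\sum_{j=1}^k\mathbf 1\{v_j=2\}.
$$

Along a chain, successive nodes are joined by a transition that has positive probability under $P$. Since $P_{22}=0$, no two successive updates occur at node $2$. Therefore $x_k\le\lceil k/2\rceil/k\le\frac12+\frac1{2k}$. ∎
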